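# Unbiased MCMC for functions of expectations when only a majority of runs converge

Claude

*Autonomous unpublished manuscript*

The goal is to estimate $g(\mu)$, $\mu=\mathbb E_\pi f(X)$, without bias, when $\pi$ is accessible only through a Markov kernel $P$ and an initial law $\pi_0$. Wang [1], extended in [2], feeds the coupled-chain estimator $H$ of Jacob, O'Leary and Atchadé [3] into the multilevel scheme of Blanchet and Glynn [4]. That theorem needs more than two moments of $H$, together with domain and global moment conditions on $g$.

Existing guarantees for $H$ restrict both the chain and its start. Glynn and Rhee [5] start from a regeneration law and assume bounded $f$ and more than two moments of the cycle length. The meeting time has geometric tails in [3] and polynomial tails in [6]. For finite variance, Douc, Jacob, Lee and Vats [7] assume a bounded density $d\pi_0/d\pi$ and more than two moments of the stationary meeting time. Papp and Power [8] assume contractivity.

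We show that the algorithm can repair a bad start by itself. Suppose that:

- the chain is ergodic and satisfies a central limit theorem for $f$ in stationarity;
- $g$ has a first-order expansion at $\mu$ with a Hölder remainder;
- we have a coupling that can meet, in which one chain can be simulated given the other.

We construct an unbiased estimator of $g(\mu)$ with finite variance and finite expected cost whenever
$$\lim_{t\to\infty}\|\pi_0P^t-\pi\|_{TV}<\tfrac12 .$$
This covers every initial law of a Harris ergodic chain, including laws for which no lagged coupling has a finite mean meeting time. It also covers starts from which almost half of the runs never converge. The constant $1/2$ is optimal. As two tuning parameters grow, variance times cost tends to the delta-method variance of stationary MCMC.

The estimator differs from that of [1]. Its main new ingredient is a vote among coupled chains that selects the starting point, and the vote is carried out only as far as needed. Its constants are chosen to simplify the proof and are not tuned for practice.

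## Estimator

The state space is standard Borel, $\pi P=\pi$, and $f$ takes values in $\mathbb R^d$. The function $g$ is Borel and is set to $0$ outside its domain. Write $\nu_t=\pi_0P^t$ and $\|\nu-\nu'\|=\sup_A|\nu(A)-\nu'(A)|$. Cost is the number of chain transitions and draws from $\pi_0$.

**Coupling.** The *leader* moves by $X_{t+1}=\Phi(X_t,U_t)$ with i.i.d. $U_t$, and has kernel $P$. We suppose that we can sample a kernel $K(x,y,u,\cdot)$ with $\mathbb E K(x,y,U_0,\cdot)=P(y,\cdot)$ for all $x,y$. Common random numbers and the usual maximal and reflection couplings have this form.

A *follower* $Y$ copies the leader if $Y_t=X_t$. Otherwise it tosses a fair coin, and draws $Y_{t+1}$ either from $K(X_t,Y_t,U_t,\cdot)$ or independently from $P(Y_t,\cdot)$. The pair is Markov, and each coordinate has kernel $P$ given the joint past. Let $\tau$ be the meeting time.

**Runs.** Fix a lag $L\ge1$. A *run from $x$* sets $X_0=Y_0=x$, advances $X$ by $L$ steps, and then couples $(X_{L+t},Y_t)$ until they meet at $t=\tau$. Its output is the lagged, time-averaged estimator (see [3, 7, 9])
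$$H=\frac1L\Big(\sum_{t<L+\tau}f(X_t)-\sum_{t<\tau}f(Y_t)\Big).$$
Its *size* is $M=\max(\tau,|H|)$, with $M=\infty$ if $\tau=\infty$.

**The vote.** An *$i$-path* $\omega$ is a leader path of length $i$ started from $\pi_0$, recorded with its variables $U_t$. An *$m$-follower* of $\omega$ starts from a fresh draw of $\pi_0$, makes $m$ steps on its own, and then follows $\omega$ for $i$ steps. It *agrees* if it finishes at the endpoint of $\omega$. An *$(i,m)$-poll* generates a fresh $i$-path and $m$ conditionally independent $m$-followers of it, and *succeeds* if more than $m/2$ of them agree.

Put $\theta_j=\frac12+\frac1j$. In round $j=1,2,\dots$ we create $j^2$ independent $j$-paths, the *candidates of generation $j$*. Every surviving candidate, of generation $i\le j$, then takes two tests with its own fresh randomness:

- **(a)** Among $j^6$ $i$-followers of its path, at least a fraction $\theta_j$ agree.
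- **(b)** For each $m\in[i,j]$, among $j^6$ $(i,m)$-polls, at least a fraction $\theta_i-1/j$ succeed.

A candidate that fails a test is discarded. Let $I_j$ be the first survivor after round $j$, in order of creation, if there is one.

Johnson [10] used couplings to a reference chain as a convergence diagnostic. Tests with shrinking margins appear in Dembo and Peres [11].

**Stopping the vote.** Attach to each candidate one independent run from its endpoint, simulated only as far as needed. Call level $k$ *settled* if $I_k$ exists and its run has size at most $2^k$. Let $T_k$ be the output of that run if level $k$ is settled, and $0$ otherwise.

Start at level $k_0=\lceil\log_2L\rceil+1$. From an unsettled level, always go to the next level. From a settled level, go on with probability $1/2$ and otherwise stop. With $w_k=2^{\#\{\text{settled levels in }[k_0,k)\}}$, return
$$\tilde H=T_{k_0}+\sum_{k>k_0\text{ reached}}w_k\,(T_k-T_{k-1}).$$
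This is an adaptive form of the random truncation in [5, 12].

**Applying $g$.** This stage combines the randomization of [4] with the median of means [13] and a one-step linearization. For $n\ge1$ put $q_n=\lceil2^n/n^2\rceil$ and $h_n=q_n^{-1/2}$, and let $g_n$ be $g$ clipped to $[-n,n]$. Let $\hat m_n$ be the coordinatewise median of five averages, each of $q_n$ copies of $\tilde H$. Let $\bar H_n$ be an average of $2^n$ copies. All copies are independent. Define
$$\ell_n(y)=g_n(\hat m_n)+\sum_{r=1}^d\frac{g_n(\hat m_n+h_ne_r)-g_n(\hat m_n)}{h_n}\,(y-\hat m_n)_r,\qquad \triangle_n=\ell_n(\bar H_n)-\ell_{n-1}(\bar H_n).$$
Fix $b\ge1$. Independently, let $N=n$ with probability $p(n)=2^{b-n}/n^2$ for $n>b$, and $N=0$ otherwise. The estimator is
$$\hat Z=\ell_b(\bar H_b)+\frac{\triangle_N}{p(N)},$$
where the last term is omitted when $N=0$.

We use four assumptions.

- **Assumption 1:** $\|P^t(x,\cdot)-\pi\|\to0$ for $\pi$-a.e. $x$, and $\lim_t\|\nu_t-\pi\|<1/2$.
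- **Assumption 2:** Two chains started from $\pi\otimes\pi$ and coupled by $K$ alone meet with positive probability.
- **Assumption 3:** $\pi(|f|)<\infty$, and for the stationary chain the sequence $n^{-1/2}\sum_{t<n}(f(X_t)-\mu)$ is tight.
- **Assumption 4:** For some $\alpha>0$, $g(y)=g(\mu)+Dg(\mu)(y-\mu)+O(|y-\mu|^{1+\alpha})$ as $y\to\mu$.

Any central limit theorem for $f$ gives Assumption 3. The smoothness condition of [1] gives Assumption 4. Two examples explain Assumption 1.

*The constant $1/2$ is optimal.* Let $P$ be the identity on $\{0,1\}$, let $\pi_0$ be uniform, and let $f$ and $g$ be identity maps. Both $\pi=\delta_0$ and $\pi=\delta_1$ satisfy all the assumptions, except that the limit equals $1/2$. No algorithm that is given only $\pi_0,\Phi,K,f,g$ is unbiased for both.

*Changing the coupling or the lag cannot replace the vote.* On $\{0,1,\dots\}$ let $P(0,j)=2^{-j-1}$, and $P(j,j-1)=1$ for $j\ge1$. Let $\pi_0(2^n)=1/(n(n+1))$ for $n\ge1$. Assumptions 1–3 hold for bounded $f$ and the independent coupling.

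The set $A=\{2^n-t:2^n>2(t+L)\}$ has $\nu_t(A)\ge c/\log t$ for large $t$. At time $t+L$ it can be occupied only after a jump from $0$ of size greater than $t$, so $\nu_{t+L}(A)\le(t+L)2^{-t}$. By the coupling inequality, $\mathbb P(\tau>t)\ge c'/\log t$ for large $t$, for every lag and every coupling of two chains started from $\pi_0$. So the input to the estimator of [1, 2] has infinite expected cost.

### Theorem 1:

Under **assumptions 1** to **4**:

1. For all $L,b\ge1$, $\mathbb E(\hat Z)=g(\mu)$, $\operatorname{Var}(\hat Z)<\infty$, and $\hat Z$ has finite expected cost.
2. The sequence in Assumption 3 converges in law to some $\mathcal N(0,\Sigma)$, and
$$\lim_{L\to\infty}\lim_{b\to\infty}\operatorname{Var}(\hat Z)\,\mathbb E\operatorname{cost}(\hat Z)=Dg(\mu)\,\Sigma\,Dg(\mu)^{\mathsf T}.$$

***Proof:***

Steps 1 and 2 identify starting laws from which a run behaves well. Steps 3 and 4 are the core: the vote produces such a law, and it can be stopped without bias. Step 5 treats $g$. Costs are computed in the next section. Constants $C,c>0$ may change from line to line, and outside Step 5 they do not depend on $L$.

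**Step 1: drift functions.** Let $\varphi$ take values in $[0,\infty]$, with $\pi(\varphi)<\infty$. We construct $\psi\ge1+\varphi$ with $\pi(\psi)<\infty$ and, for each $n\ge1$, a $\pi$-a.e. finite $V_n\ge0$ and a constant $C_n$. With $\beta_n=\pi(\psi)+1/n$, they satisfy
$$PV_n+\psi\le V_n+\beta_n,\tag{1}$$
$$\mathbb E_{x,y}\sum_{t<\tau}\big(\psi(X_t)+\psi(Y_t)\big)\le2V_n(x)+2V_n(y)+C_n.\tag{2}$$
The tools are the filling scheme [14] and the drift comparison argument [15].

Choose $r$ and $\delta>0$ so that the pair in Assumption 2 meets within $r$ steps with probability at least $2\delta$. The sets $A_m=\{x:\|P^m(x,\cdot)-\pi\|\le\delta/2\}$ increase, and $\pi(A_m)\to1$. Considering $m$ independent steps followed by $r$ steps of $K$ gives
$$\mathbb P_{x,y}(\tau\le m+r)\ge2^{-m-r}\delta\qquad(x,y\in A_m).\tag{3}$$
Take increasing $m_j$ with $\pi(A_{m_j}^c)\le2^{-j}$, and set $\psi=1+\varphi+\sum_j\mathbf 1_{A_{m_j}^c}$. Each sublevel set of $\psi$ lies in some $A_m$.

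Fix $\beta=\beta_n$. The integrable functions $V^{(0)}=0$, $V^{(k+1)}=(\psi-\beta+PV^{(k)})^+$ increase to a function $V=(\psi-\beta+PV)^+$, which satisfies (1). Moreover,
$$0\le\pi(V^{(k+1)})-\pi(V^{(k)})\le\int_{\{V^{(k+1)}>0\}}(\psi-\beta)\,d\pi .$$
Thus $\int_{\{V>0\}}(\psi-\beta)\,d\pi\ge0$. Since $\pi(\psi)<\beta$, this forces $\pi(V=0)>0$. By (1) the set $\{V<\infty\}$ is absorbing, so it has full measure by Assumption 1. Take $V_n=V$.

Let $\Psi(x,y)=\psi(x)+\psi(y)$ and $D=\{\Psi\le4\beta\}$. By (1), $V(X_t)+V(Y_t)$ has drift at most $-\Psi/2+2\beta\mathbf 1_D$. Hence
$$\tfrac12\mathbb E_{x,y}\sum_{t<\tau}\Psi(X_t,Y_t)\le V(x)+V(y)+2\beta\,\mathbb E_{x,y}\sum_{t<\tau}\mathbf 1_D(X_t,Y_t).$$
We have $D\subset A_m\times A_m$ for some $m$. Applying (3) at visits to $D$ spaced at least $m+r$ apart bounds the last expectation by $(m+r)2^{m+r}/\delta$. This proves (2).

The set $F=\bigcap_n\{V_n<\infty\}$ is absorbing and has full measure. Pairs in $F$ meet almost surely, so $\|P^t(x,\cdot)-\pi\|\to0$ for every $x\in F$.

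Call a law $\rho$ *regular* if $\rho(V_n)<\infty$ for all $n$. For such $\rho$, iterating (1) gives
$$\rho P^LV_n+\sum_{t<L}\rho P^t\psi\le\rho(V_n)+L\beta_n.\tag{4}$$
Convergence in total variation gives $\liminf_t\rho P^th\ge\pi(h)$ for $h\ge0$. With (4), this shows that $L^{-1}\sum_{t<L}\rho P^t\psi\to\pi(\psi)$ and $\limsup_L\rho P^LV_n/L\le1/n$. Now apply the lower bound to $\psi\pm h$, and use (2) for every $n$. For $|h|\le C\psi$ and a run from $x\sim\rho$, we get
$$\frac1L\sum_{t<L}\rho P^th\to\pi(h),\qquad \mathbb E\sum_{t<\tau}\big(\psi(X_{L+t})+\psi(Y_t)\big)=o(L).\tag{5}$$

**Step 2: runs from regular laws.** We show that $\varphi$ can be chosen so that, for $x\in F$ and regular $\rho$,
$$\mathbb E_xH=\mu,\qquad\mathbb E_x|H|^2\le C(1+V_1(x)),\qquad L\operatorname{Cov}_\rho(H)\to\Sigma.\tag{6}$$
First let $f$ be scalar. Apply Step 1 with $\varphi=|f|$, and call the resulting set $F_0$.

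*Mean.* Let $x\in F_0$ and $|h|\le C\psi$, and let $H(h)$ be the output with $h$ in place of $f$. By (2), (4) and dominated convergence,
$$L\,\mathbb E_xH(h)=\lim_n\sum_{t=n}^{n+L-1}P^th(x).$$
The Cesàro limit in (5) identifies this as $L\pi(h)$. The case $L=1$ also gives $P^nf(x)\to\mu$.

*Variance.* As in [7], we solve the Poisson equation by coupling. Fix $z\in F_0$, and put $\hat f(x)=\sum_{t\ge0}(P^tf(x)-P^tf(z))$ on $F_0$. By (2), the sum of the absolute values of the terms is at most $2V_1(x)+C$. Therefore
$$\hat f-P\hat f=f-\mu,\qquad\hat f(x)-\hat f(y)=\mathbb E_{x,y}\sum_{t<\tau}(f(X_t)-f(Y_t)).$$
Let $D^X_t=\hat f(X_{t+1})-P\hat f(X_t)$, define $D^Y_t$ likewise, and put $v(x)=\mathbb E_x(D_0^X)^2\in[0,\infty]$.

By these identities, the Doob martingale of the integrable variable $LH$ has increments $D^X_0,\dots,D^X_{L-1}$, followed by $(D^X_{L+t}-D^Y_t)\mathbf 1_{\{t<\tau\}}$. Before meeting, the two chains step independently with probability $1/2$. Orthogonality of the increments gives, in $[0,\infty]$,
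$$\sum_{t<L}P^tv(x)+\tfrac12\Lambda\le L^2\operatorname{Var}_xH\le\sum_{t<L}P^tv(x)+2\Lambda,\qquad\Lambda=\mathbb E_x\sum_{t<\tau}\big(v(X_{L+t})+v(Y_t)\big).\tag{7}$$
For $L=1$ we have $\pi(v\wedge k)=\mathbb E_xH(v\wedge k)\le v(x)+\Lambda$ for every $k$. Hence $\operatorname{Var}_xH\ge\pi(v)/2$.

*Finiteness of $\pi(v)$.* Take $\mu=0$ and $L=1$, and suppose that $\pi(v)=\infty$. Then $\mathbb E_xH^2=\infty$ on $F_0$. By Egorov's theorem, there are $B\subset F_0$ with $\pi(B)>0$ and $\kappa<\infty$ such that
$$\sup_{x\in B}\mathbb E_x(\tau+1)\le\kappa,\qquad a_k:=\inf_{x\in B}\mathbb E_x(H^2\wedge k)\to\infty .$$
Let $c_0=\pi(B)/(100\kappa)$ and $n'=\lfloor c_0n\rfloor$.

Build two paths $X^+$ and $X^-$ from a common point drawn from $\pi$. They move together with kernel $P$ until they are in $B$. There, generate a run. It supplies two pieces, of lengths $\tau+1$ and $\tau$, with the same endpoints. Draw a fair sign $\epsilon_1$, append the longer piece to $X^{\epsilon_1}$, and append the shorter piece to the other path. Repeat from the common endpoint until $n'$ runs have been used, then append a common infinite continuation.

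Each piece is a $P$-chain stopped at a stopping time of a filtration for which it is Markov. So $X^+$ and $X^-$ are stationary $P$-chains, and by ergodicity all $n'$ runs take place. The signs are independent of the pieces. Let $H_i$ and $\tau_i$ belong to the $i$-th run, and put $S_n^\pm=\sum_{t<n}f(X_t^\pm)$ and $\zeta=\sum_i\epsilon_i$.

Until its last run ends, $X^+$ visits $B$ at most $\sum_i(\tau_i+1)$ times, and this has mean at most $\kappa n'$. By the ergodic theorem and Markov's inequality, the last run ends by time $n$ except with probability at most $2\kappa c_0/\pi(B)+o(1)=1/50+o(1)$. When it does,
$$\sum_i\epsilon_iH_i=S_n^+-S^-_{n-\zeta}.$$
The right side divided by $\sqrt n$ is tight. Indeed, $S_n^\pm/\sqrt n$ is tight, $\mathbb E\zeta^2\le n$, and $\sum_{|t-n|\le R\sqrt n}|f(X^-_t)|$ has mean $O(R\sqrt n)$. So for some $R$,
$$\limsup_n\mathbb P\Big(\Big|\sum_i\epsilon_iH_i\Big|>R\sqrt n\Big)\le\frac1{25}.$$

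On the other hand, the bounded variables $H_i^2\wedge k$ have conditional means at least $a_k$. By Chebyshev's inequality, $\sum_iH_i^2\ge n'a_k/2$ with probability tending to one. Given the pieces, the Paley–Zygmund inequality gives $(\sum_i\epsilon_iH_i)^2\ge\frac12\sum_iH_i^2$ with probability at least $1/12$. Choosing $k$ with $c_0a_k>4R^2$ gives a contradiction. Hence $\pi(v)<\infty$.

In stationarity,
$$\sum_{t<n}(f(X_t)-\mu)=\sum_{t<n}D^X_t+\hat f(X_0)-\hat f(X_n).$$
The last two terms are tight. Stationary ergodic square-integrable martingale differences obey the central limit theorem [16], so the normalized sum tends in law to $\mathcal N(0,\pi(v))$. (For $f\in L^2(\pi)$, the passage from tightness to the central limit theorem is due to Chen [17].)

For vector $f$, apply this to each coordinate, obtaining $v_1,\dots,v_d$ on a common set $F_0$. The function $v$ of a combination $a\cdot f$ is quadratic in $a$ and at most $|a|^2\sum_rv_r$. Its $\pi$-integral defines $a^{\mathsf T}\Sigma a$.

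Finally, apply Step 1 again, with $\varphi=|f|+\sum_rv_r$ on $F_0$ and $\varphi=\infty$ elsewhere. From now on $V_n$, $F\subset F_0$ and regularity refer to this choice. Then (6) follows from (2), (4), (5) and (7).

**Step 3: the vote produces a regular law.** Call a candidate *accepted* if it is never discarded. We prove that a first accepted candidate $I$ exists almost surely. Let $W$ be its endpoint. We also prove that, for every $\pi$-a.e. finite $V\ge0$ satisfying $PV\le V+\beta$ for a constant $\beta\ge0$,
$$\mathbb E\big[1+V(W);\,I_j\ne I\big]\le Ce^{-cj^2}\qquad(j\ge0).\tag{8}$$
Here $C$ depends on $V$, and $I_j\neq I$ includes the case that $I_j$ does not exist. In particular, $j=0$ shows that the law of $W$ is regular.

Let $s_m(\omega)$ be the conditional probability that an $m$-follower of $\omega$ agrees. Let $r(i,m)$ be the success probability of an $(i,m)$-poll. Call $i$ *valid* if $r(i,m)\ge\theta_i$ for all $m\ge i$.

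*If $i$ is valid, then $\nu_i(V<\infty)>1/2$.* The set $\{V<\infty\}$ is absorbing and has full measure. If $\omega$ ends outside it, a follower that begins following from inside it cannot agree. For almost every such $\omega$,
$$s_m(\omega)\le\nu_m(V=\infty)\le\|\nu_m-\pi\|.$$
The right side has a limit below $1/2$. The law of large numbers gives $\limsup_mr(i,m)\le\nu_i(V<\infty)$, which proves the claim.

*All large $i$ are valid.* The numbers $\nu_m(F)$ increase to a limit $\lambda=\frac12+2\eta$, with $\eta>0$. The restriction $\nu_m|_F$ dominates $(\nu_n|_F)P^{m-n}$ for $n\le m$, so it converges to $\lambda\pi$ in total variation. Thus the limit in Assumption 1 equals $1-\lambda$, the probability that the chain never enters $F$.

Under $\pi_0\otimes\pi$, the pair meets almost surely once the leader enters $F$. Therefore
$$\sup_{m\ge i}\mathbb P_{\pi_0\otimes\nu_m}(X_i\in F,\ Y_0\in F,\ X_i\ne Y_i)\to0\qquad(i\to\infty).$$
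Since $\nu_m(F)-s_m(\omega)\le\mathbb P(Y_0\in F,X_i\ne Y_i\mid\omega)$, Markov's inequality gives, for an $i$-path $\omega$,
$$\inf_{m\ge i}\mathbb P\big(s_m(\omega)\ge\tfrac12+\eta\big)\ge\lambda-o(1).\tag{9}$$
By Hoeffding's inequality, $\inf_{m\ge i}r(i,m)\ge(\lambda-o(1))(1-e^{-2\eta^2i})$. This exceeds $\theta_i$ for large $i$.

*Acceptance is likely.* If $i$ is valid, test (b) fails in round $j$ with probability at most $je^{-2j^4}$. If $s_i(\omega)\ge\frac12+\eta$ and $j\ge2/\eta$, test (a) fails with probability at most $e^{-\eta^2j^6/2}$. Sum over $j\ge i$ and use (9). For large $i$, each candidate of generation $i$ is accepted with probability at least $1/2$. Candidates are independent, so
$$\mathbb P(\text{no candidate of generation }i\text{ is accepted})\le Ce^{-ci^2}.\tag{10}$$
In particular, $I$ exists almost surely.

*Late rejection is unlikely.* Uniformly over candidates of generation $i<j$,
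$$\mathbb P(\text{passes round }j-1\text{ and fails round }j)\le Ce^{-cj^2}.\tag{11}$$
For each of the finitely many invalid $i$, some $r(i,m)$ is strictly below $\theta_i$. Test (b) is then passed in round $j-1$ with probability at most $Ce^{-cj^6}$.

For valid $i$, failure of (b) was bounded above. For (a), note that $\theta_{j-1}-\theta_j\ge j^{-2}$. Whatever $\omega$ is, either $s_i(\omega)\le\theta_{j-1}-\frac12j^{-2}$ or $s_i(\omega)\ge\theta_j+\frac12j^{-2}$. Hoeffding's inequality bounds the chance of passing round $j-1$ in the first case, and of failing round $j$ in the second. Both bounds are at most $\exp(-(j-1)^6/(2j^4))$. This proves (11).

*Accepted endpoints inherit integrability from the majority.* Almost surely, an accepted candidate has a valid generation $i$ and satisfies $s_i(\omega)\ge1/2$. Let $i_0$ be the least valid index. By the first claim, there is $R$ with $\nu_{i_0}(V\le R)=\frac12+\delta'$ for some $\delta'>0$.

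For $i\ge i_0$, call an $i$-follower *good* if $V\le R$ at its position after its first $i_0$ steps. This event is independent of $\omega$. On $\{s_i(\omega)\ge1/2\}$, a follower is therefore good and agrees with conditional probability at least $\delta'$. Unconditionally, the follower is a $P$-chain of length $2i$. Hence
$$\delta'\,\mathbb E\big[V(\text{end of }\omega);\ \omega\text{ accepted}\big]\le\mathbb E\big[V(\text{end of follower});\ \text{good}\big]\le R+2i\beta.\tag{12}$$

Now let $a$ be a candidate of generation $i$. The event $\{I=a,\ I_j\ne a\}$ is the intersection of $\{a\text{ is accepted}\}$ with the following event: all earlier candidates are eventually discarded, and either $i>j$ or one of them survives round $j$.

The second event is independent of the path and tests of $a$. Its probability is at most $Ce^{-ci^2}$, by (10) for generation $i-1$. If $i\le j$, it is also at most $j^3\sum_{k>j}Ce^{-ck^2}$, by (11). With (12), the left side of (8) is at most
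$$C\sum_{i\ge1}i^3e^{-c\max(i,j)^2}\le Ce^{-c'j^2}.$$

**Step 4: the stopped vote is unbiased.** Let $H^*,\tau^*,M^*$ belong to the run attached to $I$. Given all candidates and tests, this is an ordinary run from $W$. The law of $W$ is regular, so (2) and (4)–(6) show that $|H^*|^2$ and $\tau^*$ are integrable, and
$$\mathbb EH^*=\mu,\qquad L\operatorname{Cov}(H^*)\to\Sigma,\qquad\mathbb E\tau^*=o(L).$$

Let $J=\min\{k\ge k_0:I_k=I\}$ and $J'=\min\{k\ge J:M^*\le2^k\}$. Both are finite, and $I_k=I$ for all $k\ge J$. Levels in $[J,J')$ are unsettled, and $T_k=H^*$ for $k\ge J'$.

Condition on everything except the stopping coins. Level $k$ is then reached with probability $1/w_k$, and only finitely many increments are nonzero. So the conditional mean of $\tilde H$ is $H^*$.

Up to level $J$ we use $|T_k|\le2^k$ and $w_k\le2^k$. After level $J$ there is at most one nonzero increment. It equals $H^*$ and has weight $w_{J'}=w_J$, because unsettled levels do not increase the weight. Hence
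$$|\tilde H|\le C4^J+2^J|H^*|,\qquad\text{and }\tilde H=H^*\text{ on }\{J=k_0\}.$$
By (6), and (8) with $V=V_1$,
$$\mathbb E|\tilde H-H^*|^2\le C\sum_{k\ge k_0}16^k\,\mathbb E\big[1+V_1(W);I_k\ne I\big]\le Ce^{-ck_0^2}=o(1/L).$$
Thus $\mathbb E\tilde H=\mu$, the matrix $\Gamma_L=\operatorname{Cov}(\tilde H)$ is finite, and $L\Gamma_L\to\Sigma$.

**Step 5: applying $g$.** Fix $L$, and decrease $\alpha$ if necessary so that $\alpha\le1/2$. For large $n$, clipping is inactive near $\mu$. Since $|g_n|\le n$ everywhere,
$$|g_n(y)-g(\mu)-Dg(\mu)(y-\mu)|\le Cn|y-\mu|^{1+\alpha}\qquad\text{for all }y\in\mathbb R^d.\tag{13}$$
Put $\xi=|\hat m_n-\mu|/h_n$. A median of five deviates only if three of the averages do. Chebyshev's inequality therefore gives $\mathbb P(\xi>t)\le Ct^{-6}$, and so $\mathbb E\xi^5\le C$. From (13),
$$|D\ell_n-Dg(\mu)|\le Cnh_n^\alpha(1+\xi)^{1+\alpha},\qquad|\ell_n(\mu)-g(\mu)|\le Cnh_n^{1+\alpha}(1+\xi)^{2+\alpha}.$$

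For $k\in\{n,n+1\}$ let $R_{n,k}=\ell_n(\bar H_k)-g(\mu)-Dg(\mu)(\bar H_k-\mu)$. The affine function $\ell_n$ is independent of $\bar H_k$, and $2^{-n}\le h_n^2\le n^22^{-n}$. Hence
$$\mathbb ER_{n,k}^2\le Cn^52^{-(1+\alpha)n}.\tag{14}$$
For the finitely many small $n$, the left side is finite because $g_n$ is bounded and $\hat m_n\in L^2$. So (14) holds for all $n$.

Since $\triangle_n=R_{n,n}-R_{n-1,n}$,
$$\sum_{n>b}\frac{\mathbb E\triangle_n^2}{p(n)}\le C2^{-b}\sum_{n>b}n^72^{-\alpha n}=o(2^{-b}).$$
Thus $\operatorname{Var}(\hat Z)<\infty$. Using (14) also at $n=b$, we get, as $b\to\infty$,
$$2^b\operatorname{Var}(\hat Z)\to Dg(\mu)\,\Gamma_L\,Dg(\mu)^{\mathsf T}.\tag{15}$$
Finally, $\sum_n\mathbb E|\triangle_n|<\infty$, $\mathbb E\triangle_n=\mathbb E\ell_n(\mu)-\mathbb E\ell_{n-1}(\mu)$, and $\mathbb E\ell_n(\mu)\to g(\mu)$. The sum telescopes to give $\mathbb E(\hat Z)=g(\mu)$.

This step used only Assumption 4 and i.i.d. inputs with mean $\mu$ and finite variance. It therefore also applies directly to every input covered by the theorem of [1].

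### Complexity and choice of parameters

It remains to prove the statements about cost. The cost of $\tilde H$ has three parts.

- **The vote.** Round $j$ involves at most $j^3$ candidates, whose tests cost $O(j^9)$ each. So the first $k$ rounds cost $O(k^{13})$. The last level reached is at most $J'$ plus a geometric variable, and $J'\le J+1+\log_2(1+M^*)$. By (8) and $\mathbb EM^*\le CL$, the expected cost is $O(k_0^{13})$.
- **Runs of candidates other than $I$.** These are advanced only at levels $k<J$, at a cost of at most $L+2^{k+1}\le2^{k+2}$ per level. Their expected cost is at most $\sum_{k\ge k_0}2^{k+2}\,\mathbb P(I_k\ne I)=O(1)$.
- **The run of $I$.** It costs at most $L+2\tau^*$. It costs at least $L$ on $\{J=k_0\}$, an event whose probability tends to one as $L\to\infty$.

Hence $c_L=\mathbb E\operatorname{cost}(\tilde H)$ is finite and $c_L/L\to1$. The vote adds only a power of $\log L$ to the expected cost.

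The expected number of copies of $\tilde H$ used by $\hat Z$ lies between $2^b$ and
$$2^b+5q_b+\sum_{n>b}p(n)\,(2^n+5q_n+5q_{n-1})=2^b\big(1+O(1/b)\big).$$
Since $N$ is independent of these copies, $\mathbb E\operatorname{cost}(\hat Z)=2^bc_L(1+O(1/b))<\infty$. By (15),
$$\lim_{b\to\infty}\operatorname{Var}(\hat Z)\,\mathbb E\operatorname{cost}(\hat Z)=c_L\,Dg(\mu)\Gamma_LDg(\mu)^{\mathsf T},$$
and this tends to $Dg(\mu)\Sigma Dg(\mu)^{\mathsf T}$ as $L\to\infty$. The proof of Theorem 1 is complete. $\square$

The parameters $L$ and $b$ affect only efficiency. The algorithm does not need to know $\alpha$, a mixing rate, or the margin in Assumption 1, although its variance and cost depend on them.
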